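# A Short Proof of the Maximum Principle for Nonsmooth Optimal-Control Problems with State Constraints

Claude

*Autonomous unpublished manuscript*

A direct proof is given of the maximum principle of Vinter and Pappas for problems with closed endpoint constraints and a pathwise inequality constraint. The data are Lipschitz continuous in the state, the dynamics and cost are measurable in time and control, and the constraint function is upper semicontinuous in time. The well-posedness hypothesis of Vinter and Pappas is not needed. Ekeland's principle is applied once before and once after the data are smoothed, and the multipliers are then found by ordinary differentiation. No earlier maximum principle and no subdifferential calculus is used.

## 1. INTRODUCTION

In [13] Vinter and Pappas obtain a maximum principle for the problem

$$\min\Big\{\int_0^1 l(t,x,u)\,dt:\ \dot x=f(t,x,u),\ x(0)\in C_0,\ x(1)\in C_1,\ g(t,x(t))\le 0\Big\}$$

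with $f$, $l$ and $g$ Lipschitz continuous in $x$. They penalize the state constraint, apply Clarke's nonsmooth maximum principle [5] to the penalized problems, and pass to the limit with the help of four lemmas on measures. Three further reductions remove supplementary hypotheses. The values of the penalized problems are assumed to converge to the original value. Our purpose is to prove their theorem from Ekeland's principle and standard real analysis, without this assumption.

The idea is as follows. Ask for a cost slightly below the minimum, and let $F$ measure how far a process is from meeting this demand and the constraints. By optimality $F$ is positive everywhere, and it is small at the optimal process. Now mollify the data and replace the maximum over time by an $\ell^r$ norm over finitely many times. This gives a uniform approximation $G$ to $F$, which can be differentiated by elementary means wherever it is positive. At an almost stationary point *where $G>0$*, its derivative supplies multipliers of total size at least one.

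The obstacle is that smoothing destroys optimality, so that $G$ may have zeros, and at a zero we learn nothing. We therefore apply Ekeland's principle to $F$ first, and choose $G$ afterwards. A second application, to $G$, hardly moves the point, and so keeps it away from the zeros (Lemma 4.1). One passage to the limit in the multipliers finishes the proof.

It is known that the well-posedness assumption can be dropped; see [6, Chap. 5; 12, Chap. 9], where the proofs build on nonsmooth necessary conditions established earlier in those books. The simplest direct proof known to us is Ioffe's [9], whose hypotheses are in some respects more general than ours. It reduces the problem to unconstrained ones by means of Ekeland's principle, a relaxation theorem and exact penalization. It then applies subdifferential calculus in Banach spaces, including formulae for integral functionals and for $x\mapsto\max_t g(t,x(t))$. Of these tools we retain only the first. Our argument is closer in form to the Ekeland proof for *smooth* data, as presented by Bourdin [3], but it needs neither the renorming of $C[0,1]$ nor the implicit spike variations used there.

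The individual devices have antecedents. The metric on controls is Ekeland's [8]. The use of a slightly unattainable target and the truncation of the control sets go back to Clarke [5], and penalties like $F$ appear in [6, 9, 12]. Mollification was applied to state-constrained problems by Warga [14], and was combined with Ekeland's principle, for a stochastic problem, by Mezerdi [10]. Barron [2] approximates a maximum over time by $L^r$ norms. Lemma 4.1 is an elementary instance of the stability of Ekeland points (cf. [1]), and our treatment of the limiting measure is the usual Young measure construction. What we offer as new is the proof assembled from these pieces.

## 2. NOTATION, ETC.

We write $\mathcal L$ for the Lebesgue subsets of $[0,1]$ and $\mathcal B^m$ for the Borel subsets of $\mathbb R^m$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the operator norm of a matrix or the mass of a positive measure, and $\|\cdot\|$ is the supremum norm. Costates and gradients act as row vectors. We put $g^+=\max\{0,g\}$.

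If $h$ is Lipschitz continuous near $s$, its generalized Jacobian $\partial h(s)$ is the convex hull of all limits of $Dh(s_k)$, where $s_k\to s$ through points of differentiability. It is a compact set.

Let $C$ be closed, with distance function $d_C$. A vector $\zeta$ is *perpendicular* to $C$ at $y\in C$ if $y$ is a nearest point in $C$ to $y+\sigma\zeta$ for some $\sigma>0$. The normal cone $N_C(a)$ consists of the limits of perpendiculars at points $y_k\to a$.

This cone lies in the cone generated by $\partial d_C(a)$, and hence in the cones used in [13]. Indeed, for a perpendicular $\zeta\ne0$ at $y$ we have

$$\sigma|\zeta|-|s-y-\sigma\zeta|\le d_C(s)\le|s-y|\qquad\text{for all }s.$$

The two bounds agree to first order on the open segment from $y$ to $y+\sigma\zeta$, so $Dd_C=\zeta/|\zeta|$ there. Thus every unit vector of $N_C(a)$ belongs to $\partial d_C(a)$.

Besides textbook real analysis, we use two results.

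*Ekeland's principle* [8]. Let $F\ge0$ be continuous on a complete metric space $(W,d)$, and let $\bar w\in W$, $\eta>0$. Then there is $w^*\in W$ such that

$$F(w^*)+\eta\,d(w^*,\bar w)\le F(\bar w),\qquad F(w^*)\le F(w)+\eta\,d(w,w^*)\quad\text{for all }w\in W.$$

*Measurable selection* [4, Theorems III.22, III.23]. If $D\in\mathcal L\times\mathcal B^m$, then the projection of $D$ on $[0,1]$ is measurable, and on it there is a measurable function $u$ with $(t,u(t))\in D$.

## 3. A MAXIMUM PRINCIPLE

The data are functions $f:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $l:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g:[0,1]\times\mathbb R^n\to\mathbb R$, closed sets $C_0,C_1,X\subset\mathbb R^n$ and $I\subset[0,1]$, and sets $U(t)\subset\mathbb R^m$.

By a *control* we mean a measurable $u$ with $u(t)\in U(t)$ a.e., and by a corresponding *trajectory* an absolutely continuous solution of $\dot x=f(t,x,u(t))$. The pair $(u,x)$ is *admissible* if $x(0)\in C_0$, $x(1)\in C_1$ and $x(t)\in X$ for all $t$. It is *interior* if $x$ stays in the interior of $X$. The problem is

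$$(P)\qquad\min\Big\{\int_0^1 l(t,x(t),u(t))\,dt:\ g(t,x(t))\le0,\ t\in I\Big\},$$

over the admissible pairs whose cost integrand is integrable. We assume:

**(H1)** There are $\alpha\in L^1$ and a number $K$ such that, for $t\in[0,1]$, $u\in U(t)$ and $s,s'$ in a neighbourhood of $X$,

$$|f(t,s,u)-f(t,s',u)|+|l(t,s,u)-l(t,s',u)|\le\alpha(t)|s-s'|,$$
$$|g(t,s)-g(t,s')|\le K|s-s'|.$$

**(H2)** For $s$ in a neighbourhood of $X$, the functions $f(\cdot,s,\cdot)$ and $l(\cdot,s,\cdot)$ are $\mathcal L\times\mathcal B^m$-measurable and $g(\cdot,s)$ is upper semicontinuous.

**(H3)** The set $\{(t,u):u\in U(t)\}$ belongs to $\mathcal L\times\mathcal B^m$.

Write $\partial_x$ for the generalized Jacobian in the state variable, and define the compact convex set

$$\bar\partial_xg(t,s)=\operatorname{co}\{\lim\zeta_k:\ \zeta_k\in\partial_xg(t_k,s_k),\ (t_k,s_k)\to(t,s)\}.\tag{3.1}$$

**Theorem 3.1.** *Assume* (H1)–(H3), *and let the admissible, interior pair $(v,z)$ solve $(P)$. Then there are a left-continuous function $p$ of bounded variation, a finite positive Borel measure $\nu$ with support in $\{t\in I:g(t,z(t))=0\}$ and a number $c\le0$, not all zero, together with measurable functions $\Phi,\lambda$ and a Borel function $\gamma$, such that*

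$$\Phi(t)\in\partial_xf(t,z(t),v(t)),\quad\lambda(t)\in\partial_xl(t,z(t),v(t))\quad\text{a.e.},\qquad\gamma(t)\in\bar\partial_xg(t,z(t))\quad\nu\text{-a.e.},$$

$$-p(t)+p(0)=\int_0^t(p\Phi+c\lambda)\,d\tau-\int_{[0,t)}\gamma\,d\nu,\qquad t\in[0,1],\tag{3.2}$$

$$p(0)\in N_{C_0}(z(0)),\qquad-p(1)-\gamma(1)\nu(\{1\})\in N_{C_1}(z(1)),\tag{3.3}$$

*and, for a.e. $t$,*

$$p(t)f(t,z(t),v(t))+c\,l(t,z(t),v(t))=\max_{u\in U(t)}\{p(t)f(t,z(t),u)+c\,l(t,z(t),u)\}.\tag{3.4}$$

These are the conditions established in [13, Theorem 3.1 and Section 5], with normal cones which may be smaller. There it is also assumed that

**(H4)** $\inf(P_k)\to\inf(P)$ as $k\to\infty$,

where $(P_k)$ is obtained from $(P)$ by dropping the state constraint and adding $k\int_Ig^+(t,x(t))\,dt$ to the cost.

The definition of $\bar\partial_xg$ in [13] must be read with a convex hull, as in (3.1). Lemma 4.5 of that paper requires convex values, and we show in Section 6 that the theorem is otherwise false, even under (H4).

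## 4. PRELIMINARY LEMMAS

The first lemma is what permits us to smooth the data.

**Lemma 4.1.** *Let $(W,d)$ be a complete metric space, and let $F:W\to(0,\infty)$ be the uniform limit of continuous functions $G_k\ge0$. Let $\bar w\in W$, $\eta>0$ and $R>F(\bar w)/\eta$. Then for all large $k$ there is $w_k\in W$ such that*

$$d(w_k,\bar w)<R,\qquad0<G_k(w_k)\le G_k(w)+2\eta\,d(w,w_k)\quad\text{for all }w\in W.$$

*Proof.* Apply Ekeland's principle to $F,\bar w,\eta$ to obtain $w^*$. Then $d(w^*,\bar w)<R$. Apply it to $G_k,w^*,2\eta$ to obtain $w_k$. With $\sigma_k=\sup|G_k-F|$,

$$2\eta\,d(w_k,w^*)\le G_k(w^*)-G_k(w_k)\le F(w^*)-F(w_k)+2\sigma_k\le\eta\,d(w_k,w^*)+2\sigma_k.$$

Hence $w_k\to w^*$ and $G_k(w_k)\to F(w^*)>0$. ∎

The second lemma is well known (cf. [11, Theorem 1.6]).

**Lemma 4.2.** *Let $C$ be closed, and let $a_i\to a$ in $C$, $\zeta_i\to\zeta$ and $0<\eta_i\to0$. Suppose that, for each $i$,*

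$$\zeta_i(y-a_i)\le\eta_i|y-a_i|+o(|y-a_i|)\qquad\text{as }y\to a_i\text{ in }C.$$

*Then $\zeta\in N_C(a)$.*

*Proof.* Fix $i$, and let $y$ be a nearest point in $C$ to $a_i+\sigma\zeta_i$. Comparison with $a_i$ gives $|y-a_i|^2\le2\sigma\zeta_i(y-a_i)$. So $y\to a_i$ as $\sigma\downarrow0$, and then $|y-a_i|\le3\sigma\eta_i$ for small $\sigma\le1$. The vector $\zeta_i+(a_i-y)/\sigma$ is perpendicular to $C$ at $y$ and lies within $3\eta_i$ of $\zeta_i$. Now let $i\to\infty$. ∎

## 5. PROOF OF THEOREM 3.1

We begin by absorbing the cost into the state. Let $J$ be the minimum cost, and adjoin a state coordinate with derivative $l$ and initial value $0$. Until the last paragraph of the proof, $f,z,C_0,C_1,X$ stand for

$$(f,l),\qquad\Big(z,\int_0^{\,\cdot}l(\tau,z,v)\,d\tau\Big),\qquad C_0\times\{0\},\qquad C_1\times(-\infty,J],\qquad X\times\mathbb R.$$

Let $e$ be the last coordinate vector. By optimality, no trajectory $x$ in $X$ satisfies

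$$x(0)\in C_0,\qquad g(t,x(t))\le0\ \text{ on }I,\qquad x(1)+\sigma e\in C_1\ \text{ for some }\sigma>0.\tag{5.1}$$

### *Construction of a Smooth Problem*

Choose $\rho>0$ so that $X$ contains the ball of radius $2\rho$ about each $z(t)$. Let $\varphi$ be a smooth probability density supported in the unit ball. For $0\le\varepsilon\le\rho$, $|s-z(t)|<\rho$ and $u\in U(t)$, put

$$f_\varepsilon(t,s,u)=\int f(t,s-\varepsilon y,u)\varphi(y)\,dy.$$

This function is $\alpha(t)$-Lipschitz in $s$, and $|f_\varepsilon-f|\le\varepsilon\alpha(t)$. If $\varepsilon>0$, it is smooth in $s$, with second derivatives bounded by a constant times $\alpha(t)/\varepsilon$. Moreover, by Rademacher's theorem, $D_xf_\varepsilon$ is an average of $D_xf$ over the ball of radius $\varepsilon$ about $s$. Define $g_\varepsilon$ in the same way. It has the same properties, with $K$ in place of $\alpha(t)$.

Put $A=\int_0^1\alpha$, and fix an integer $i\ge2$ with $(1+A)\exp(A)/i<\rho$. Let

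$$U_i(t)=\{u\in U(t):|f(t,z(t),u)-f(t,z(t),v(t))|\le i\}.$$

On the graph of $U$, the function $f$ is measurable in $(t,u)$ and continuous in $s$, so the graph of $U_i$ belongs to $\mathcal L\times\mathcal B^m$.

Consider triples $w=(u,a,b)$, where $u$ is a control with $u(t)\in U_i(t)$ a.e., $a\in C_0$ and $b\in C_1$. Identify controls which agree a.e., and set

$$d(w,w')=\operatorname{meas}\{u\ne u'\}+|a-a'|+|b-b'|.$$

This metric is complete: along a subsequence of a Cauchy sequence whose successive distances are summable, the controls are eventually constant at a.e. $t$, by the Borel–Cantelli lemma. Let $W$ be the closed ball of radius $i^{-2}$ about $\bar w=(v,z(0),z(1))$.

For $w\in W$ and $0\le\varepsilon\le1/i$, let $x_w^\varepsilon$ solve $\dot x=f_\varepsilon(t,x,u(t))$, $x(0)=a$. While $|x-z(t)|<\rho$, the right-hand side is bounded by the integrable function $M=|\dot z|+i+2\rho\alpha$, and

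$$|\dot x-\dot z|\le\alpha|x-z|+\varepsilon\alpha+i\,\mathbf 1_{\{u\ne v\}}.$$

Gronwall's inequality gives the first estimate below, which shows that the solution exists on all of $[0,1]$. It then gives the other two:

$$\|x_w^\varepsilon-z\|\le(1+A)\exp(A)/i<\rho,\qquad\|x_w^\varepsilon-x_w^0\|\le\varepsilon A\exp(A),\tag{5.2}$$

$$\|x_w^\varepsilon-x_{w'}^\varepsilon\|\le\exp(A)\Big(|a-a'|+2\int_{\{u\ne u'\}}M\,dt\Big).\tag{5.3}$$

Define

$$F(w)=\max\Big\{|x_w^0(1)+i^{-4}e-b|,\ \max_{t\in I}g^+(t,x_w^0(t))\Big\}.$$

The inner maximum is read as $0$ if $I$ is empty. Otherwise it is attained, because (H1) and (H2) make $g$ jointly upper semicontinuous. The function $F$ is bounded on $W$, and $F(\bar w)=i^{-4}$. Since (5.1) is impossible, $F>0$ on $W$.

For a finite set $S\subset I$, an exponent $r>2$ and $0<\varepsilon\le1/i$, define

$$G(w)=\Big(|x_w^\varepsilon(1)+i^{-4}e-b|^r+\sum_{t\in S}g_\varepsilon^+(t,x_w^\varepsilon(t))^r\Big)^{1/r}.$$

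By (5.3), $G$ is continuous. We can make it uniformly close to $F$ by choosing $S$, $r$ and $\varepsilon$ in turn.

1. The trajectories $x_w^0$ are bounded and equicontinuous, so for any $\sigma>0$ finitely many of them form a $\sigma$-net. For each of these, put in $S$ a time at which the inner maximum is attained. Replacing $I$ by $S$ then changes $F$ by at most $2K\sigma$.
2. Replacing the maximum of $1+\#S$ nonnegative numbers by their $\ell^r$ norm multiplies it by a factor between $1$ and $(1+\#S)^{1/r}$. Since $F$ is bounded, the change is uniformly small for large $r$.
3. With $S$ and $r$ fixed, mollification changes the result by $O(\varepsilon)$, uniformly on $W$, by (5.2).

Now apply Lemma 4.1 with $\eta=1/i$ and $R=i^{-2}$. We obtain one such function $G$, with parameters $S,r,\varepsilon$ depending on $i$, and a point $w_i=(v_i,a_i,b_i)$ such that

$$d(w_i,\bar w)<i^{-2},\qquad0<G(w_i)\le G(w)+\tfrac2i\,d(w,w_i)\quad\text{for all }w\in W.\tag{5.4}$$

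In particular, every triple sufficiently near $w_i$ belongs to $W$.

### *The First Variation*

Put $z_i=x_{w_i}^\varepsilon$, $y=z_i(1)+i^{-4}e-b_i$ and $\kappa=G(w_i)>0$. With $\delta_t$ the unit mass at $t$, define

$$\xi_i=\kappa^{1-r}|y|^{r-2}y,\qquad\nu_i=\kappa^{1-r}\sum_{t\in S}g_\varepsilon^+(t,z_i(t))^{r-1}\delta_t,$$

$$\Phi_i(t)=D_xf_\varepsilon(t,z_i(t),v_i(t)),\qquad\gamma_i(t)=D_xg_\varepsilon(t,z_i(t)).$$

The numbers $|y|/\kappa$ and $g_\varepsilon^+(t,z_i(t))/\kappa$, $t\in S$, lie in $[0,1]$, and their $r$th powers sum to $1$. Hence

$$|\xi_i|+|\nu_i|\ge1.\tag{5.5}$$

Let $p_i$ solve the following linear equation, which has finitely many jumps:

$$p_i(t)=-\xi_i+\int_t^1p_i\Phi_i\,d\tau-\int_{[t,1]}\gamma_i\,d\nu_i.\tag{5.6}$$

Keeping $i$ fixed, let $w=(u,a,b)\to w_i$, and write $h=x_w^\varepsilon-z_i$. By (5.3), $\|h\|\to0$. Since $\kappa>0$, the finite-dimensional chain rule gives

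$$G(w)-G(w_i)=\xi_ih(1)+\int\gamma_ih\,d\nu_i-\xi_i(b-b_i)+o(\|h\|+|b-b_i|).$$

Multiplying (5.6) by $\dot h$, integrating and using Fubini's theorem, we find

$$\xi_ih(1)+\int\gamma_ih\,d\nu_i=-p_i(0)(a-a_i)-\int_0^1p_i(\dot h-\Phi_ih)\,dt.$$

Here $\dot h-\Phi_ih=\Delta_u+\omega$, where

$$\Delta_u=f_\varepsilon(t,z_i,u)-f_\varepsilon(t,z_i,v_i),\qquad\omega=f_\varepsilon(t,z_i+h,u)-f_\varepsilon(t,z_i,u)-\Phi_ih.$$

On $\{u\ne v_i\}$, whose measure tends to zero, $|\omega|\le2\alpha\|h\|$. Elsewhere $|\omega|$ is at most a constant times $\alpha\|h\|^2/\varepsilon$. Thus $\int|\omega|\,dt=o(\|h\|)$, and (5.4) yields

$$p_i(0)(a-a_i)+\xi_i(b-b_i)+\int_0^1p_i\Delta_u\,dt\le\tfrac2i\,d(w,w_i)+o(\|h\|+|b-b_i|).\tag{5.7}$$

Divide $\xi_i,\nu_i,p_i$ by $|\xi_i|+|\nu_i|$. This preserves (5.6) and, by (5.5), also (5.7). We now have $|\xi_i|+|\nu_i|=1$, and Gronwall's inequality gives $\|p_i\|\le(1+K)\exp(A)$.

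Varying $a$ alone and then $b$ alone in (5.7), and using (5.3), we obtain

$$\begin{aligned}p_i(0)(a-a_i)&\le\tfrac2i|a-a_i|+o(|a-a_i|),&&a\in C_0,\\ \xi_i(b-b_i)&\le\tfrac2i|b-b_i|+o(|b-b_i|),&&b\in C_1.\end{aligned}\tag{5.8}$$

Next let $u$ be any control with values in $U_i$, and let $t<1$ be a Lebesgue point of both $M$ and $p_i\Delta_u$. Replace $v_i$ by $u$ on $[t,t+\sigma]$ only. Then $d(w,w_i)\le\sigma$, and $\|h\|=O(\sigma)$ by (5.3). Dividing (5.7) by $\sigma$ and letting $\sigma\downarrow0$, we conclude that

$$p_i(t)\big[f_\varepsilon(t,z_i(t),u(t))-f_\varepsilon(t,z_i(t),v_i(t))\big]\le2/i\qquad\text{a.e.}\tag{5.9}$$

### *Passage to the Limit*

Let $i\to\infty$. Then $\varepsilon\to0$, $z_i\to z$ uniformly, $a_i\to z(0)$ and $b_i\to z(1)$. Since $\sum i^{-2}<\infty$, for a.e. $t$ we have $v_i(t)=v(t)$ for all large $i$.

Let $\mu_i$ be the image of $\nu_i$ under $t\mapsto(t,\gamma_i(t))$. It is a measure of mass at most $1$ on the compact set $I\times\{\zeta:|\zeta|\le K\}$. Also $|\Phi_i|\le\alpha$, and the $p_i$ are uniformly bounded. Along a subsequence, therefore,

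$$\xi_i\to\xi,\qquad\mu_i\to\mu\ \text{ weakly}^*,\qquad\Phi_i\to\Phi\ \text{ weakly in }L^1,\qquad\int_t^1p_i\Phi_i\,d\tau\to q(t)\ \text{ uniformly}.$$

Let $\nu$ be the first marginal of $\mu$, so that $|\xi|+|\nu|=1$. Disintegrate $\mu$ as $\mu^t(d\zeta)\,\nu(dt)$, where $\mu^t$ is a Borel family of probability measures [7, Section 10.2], and set

$$\gamma(t)=\int\zeta\,\mu^t(d\zeta),\qquad p(t)=-\xi+q(t)-\int_{[t,1]}\gamma\,d\nu.$$

*The costate equation and boundary conditions.* If $t=0$ or $\nu(\{t\})=0$, the function $(\tau,\zeta)\mapsto\mathbf 1_{[t,1]}(\tau)\zeta$ is continuous $\mu$-a.e. For these $t$ we have $\int_{[t,1]}\gamma_i\,d\nu_i\to\int_{[t,1]}\gamma\,d\nu$, and so $p_i(t)\to p(t)$. Write $p_i\Phi_i=(p_i-p)\Phi_i+p\Phi_i$. Dominated convergence for the first term and weak convergence for the second identify $q$, and we get

$$p(t)=-\xi+\int_t^1p\Phi\,d\tau-\int_{[t,1]}\gamma\,d\nu,\qquad t\in[0,1].\tag{5.10}$$

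Thus $p$ is left continuous and of bounded variation. By (5.8) and Lemma 4.2,

$$p(0)\in N_{C_0}(z(0)),\qquad-p(1)-\gamma(1)\nu(\{1\})=\xi\in N_{C_1}(z(1)).\tag{5.11}$$

Since $|\xi|+|\nu|=1$, the multipliers $p$ and $\nu$ do not both vanish.

*The inclusion for $\Phi$.* Take $t$ such that $v_i(t)=v(t)\in U(t)$ eventually, and let $\sigma>0$. For large $i$, all the Jacobians averaged in $\Phi_i(t)$ lie within $\sigma$ of $\partial_xf(t,z(t),v(t))$, by the definition of that set. By convexity, so does $\Phi_i(t)$. By Mazur's lemma, $\Phi$ is the a.e. limit of a sequence whose $k$th term is a convex combination of the $\Phi_i$ with $i\ge k$. Hence $\Phi(t)\in\partial_xf(t,z(t),v(t))$ a.e.

*The support of $\nu$ and the inclusion for $\gamma$.* Any $(t,\zeta)$ in the support of $\mu$ is a limit of points $(t_i,\gamma_i(t_i))$ with $\nu_i(\{t_i\})>0$. At these points $t_i\in I$ and $g_\varepsilon(t_i,z_i(t_i))>0$. So $t\in I$ and, by upper semicontinuity, $g(t,z(t))\ge0$. Since $z$ satisfies the constraint, $g(t,z(t))=0$. This proves the assertion about the support of $\nu$.

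Further, by (3.1), for any $\sigma>0$ the gradients averaged in $\gamma_i(t_i)$ eventually lie within $\sigma$ of the compact convex set $\bar\partial_xg(t,z(t))$. Hence $\zeta$ belongs to this set. For $\nu$-a.e. $t$, the set therefore carries $\mu^t$ and contains its barycentre $\gamma(t)$.

*The maximum condition.* A control $u$ with values in $U_j$ may be used in (5.9) for all $i\ge j$. In the limit,

$$p(t)\big[f(t,z(t),u(t))-f(t,z(t),v(t))\big]\le0\qquad\text{a.e.}\tag{5.12}$$

It follows that the $\mathcal L\times\mathcal B^m$-measurable set

$$\big\{(t,u):u\in U_j(t),\ p(t)[f(t,z(t),u)-f(t,z(t),v(t))]>0\big\}$$

has null projection on $[0,1]$. Otherwise a measurable selection, extended by $v$, would contradict (5.12). As $U(t)=\bigcup_jU_j(t)$, the point $v(t)$ maximizes $p(t)f(t,z(t),\cdot)$ over $U(t)$ for a.e. $t$.

Finally we return to the original variables, and write the costate as $(p,c)$. The functions $f,l,g$ do not depend on the added coordinate, and $(f,l)$ is differentiable exactly where both $f$ and $l$ are. The matrix and the vector just constructed therefore have the forms

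$$\begin{pmatrix}\Phi&0\\ \lambda&0\end{pmatrix},\qquad(\gamma,0),$$

with $\Phi\in\partial_xf$, $\lambda\in\partial_xl$ and $\gamma\in\bar\partial_xg$. So (5.10) says that $c$ is constant and that (3.2) holds. Nearest points in a product are found factor by factor, so (5.11) gives (3.3) and $-c\in N_{(-\infty,J]}(J)=[0,\infty)$. The maximum condition becomes (3.4), and $p,c,\nu$ are not all zero. ∎

## 6. THE NEED FOR THE CONVEX HULL

We close with an example which satisfies (H1)–(H4), but for which the theorem fails if "co" is deleted from (3.1). It plays no part in the proof above.

Take $n=3$, $f=0$, $l(t,s,u)=-s_3$, $U(t)=\{0\}$, $I=[0,1]$, $C_0=C_1=\mathbb R^3$ and $X=[-\frac19,\frac19]^3$. Let $g(0,s)=-s_3$ and

$$g(t,s)=\min\{t-s_3,\ s_1\cos(1/t)+s_2\sin(1/t)+s_3-t^2\},\qquad t>0.$$

Hypotheses (H1)–(H3) hold, and the admissible trajectories are the constants $s\in X$.

Suppose $s_3>0$. As $t$ runs through $(s_3,\sqrt{s_3})$, the number $1/t$ covers an interval of length at least $6$. The trigonometric part vanishes at some such $t$, and there $g(t,s)>0$. Hence the continuous function $\psi(s)=\int_0^1g^+(t,s)\,dt$ is positive at every $s\in X$ with $s_3>0$. Since $g(t,0)=-t^2$, it follows that $z=0$ solves $(P)$. The minimizers of $-s_3+k\psi(s)$ on the compact set $X$ accumulate only at zeros of $\psi$, so (H4) holds too.

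The constraint is active only at $t=0$, so $\nu=\beta\delta_0$ with $\beta\ge0$. Conditions (3.2) and (3.3) give $p(0)=p(1)=0$ and $\beta\gamma(0)=(0,0,-c)$. If $\beta=0$, all the multipliers vanish. Thus $\gamma(0)=(0,0,\sigma)$ for some $\sigma\ge0$.

However, every $\partial_xg(t,s)$ is contained in the closed set

$$\{(\theta\cos\tau,\ \theta\sin\tau,\ 2\theta-1):\ 0\le\theta\le1,\ \tau\in\mathbb R\},$$

which meets the third coordinate axis only at $(0,0,-1)$. So $\gamma(0)$ cannot be a limit of elements of the sets $\partial_xg(t,s)$.
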